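# A Short Proof of Universality for Products of Softplus and Sigmoid Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural network that is monotone and convex by construction should still be able to approximate the targets it was designed for. Dugas et al. (2009) proved that positive sums of products of softplus and sigmoid units are universal approximators of Lipschitz functions with certain non-negative mixed derivatives. We prove their theorem in about a page, using only calculus and the bounded convergence theorem. The idea is to multiply the target by a polynomial that is almost equal to one on the domain of interest and vanishes on the lower faces of a much larger box. The product is exactly one integral of a limiting hidden unit against a non-negative density, and the network is obtained from a Riemann sum. The Lipschitz assumption is not used.

**Keywords:** neural networks, universal approximation, shape constraints, softplus, Taylor's formula

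## 1. Introduction

Restricting the weights of a network to be positive can guarantee the shape of the learned function. It also puts the network outside the scope of the usual approximation theorems, which allow weights of both signs. Motivated by the pricing of call options, Dugas et al. (2001, 2009) proposed such a restricted architecture and proved a universality theorem for it. With two arguments, and with subscripts denoting partial derivatives, the targets they consider satisfy

$$f\ge 0,\quad f_1\ge 0,\quad f_{11}\ge 0,\quad f_2\ge 0,\quad f_{12}\ge 0,\quad f_{112}\ge 0. \tag{1}$$

Their proof interpolates the target on a grid, one point at a time. Most of the effort goes into showing that the resulting weights are non-negative, and then into controlling the error made when the units are smoothed.

This paper gives a simpler proof, for any number of convex and non-convex arguments. First, the sign of the weights follows from one application of the product rule. Second, the smoothing error is controlled by one inequality. Section 2 states the theorem, relates the proof to earlier work, and deduces a version for targets defined only on a box. The complete proof is in Appendix A.

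## 2. Theory

**Definition 1** *Let $\mathcal F$ and $\hat{\mathcal F}$ be sets of real functions on $\mathbb R^n$. We call $\hat{\mathcal F}$ a* **universal approximator** *for $\mathcal F$ if, on each compact set $D\subset\mathbb R^n$, each member of $\mathcal F$ is a uniform limit of members of $\hat{\mathcal F}$.*

One established route to universality is to write the target as an integral over hidden units and then discretize (Funahashi, 1989; Barron, 1993). For functions whose derivatives have prescribed signs, positive mixtures of truncated powers are classical in one variable (Williamson, 1956). Multivariate representations of this kind are given by Ressel (2014), Fang et al. (2021), Komisarski and Rajba (2024), and Ki and Guntuboyina (2025). Denuit et al. (2003) obtain a closely related spline approximation for bivariate functions of increasing convex type, and Warin (2026) uses grids and finite differences to prove a bivariate theorem for convex-concave networks. Our proof follows the integral route, but it uses none of these results.

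### 2.1 Universality of the Class ${}_{c,n}\hat{\mathcal N}_{++}$

Write $h(s)=1/(1+e^{-s})$ for the sigmoid and $\zeta(s)=\ln(1+e^s)$ for the softplus. For $0\le c\le n$, the class ${}_{c,n}\hat{\mathcal N}_{++}$ of Dugas et al. (2009) consists of the functions

$$\hat f(x)=e^{w_0}+\sum_{i=1}^H e^{w_i}\prod_{j\le c}\zeta(b_{ij}+e^{v_{ij}}x_j)\prod_{j>c}h(b_{ij}+e^{v_{ij}}x_j), \tag{2}$$

with $H$ finite and all parameters real. Set $k_j=2$ for $j\le c$ and $k_j=1$ for $c<j\le n$. For a multi-index $m$, write $\partial^m=\partial_1^{m_1}\cdots\partial_n^{m_n}$. The general form of Equation (1) is

$$\partial^m f\ge 0\qquad\text{whenever } 0\le m_j\le k_j \text{ for all } j. \tag{3}$$

**Theorem 2** *The class ${}_{c,n}\hat{\mathcal N}_{++}$ is a universal approximator for the set of functions $f\in\mathcal C^{n+c}(\mathbb R^n)$ that satisfy Equation (3).*

This is Theorem 3 of Dugas et al. (2009), with the same smoothness assumption and without the Lipschitz assumption. It is proved in Appendix A.

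We know of no simplification of the original proof in the literature. The closest alternative, suggested by the representations cited above, is to expand $f$ by Taylor's formula in each variable at the lower corner of a box. This produces $3^c2^{n-c}$ terms, carried by faces of every dimension. These must be organized by subsets of coordinates or by an induction on the approximation statement, and their constant and linear factors must also be approximated by units.

We instead perturb $f$ so that all the terms but one vanish. This is possible because Equation (3) is preserved under products, a fact familiar from the theory of absolutely monotonic functions (Widder, 1941, Chapter IV). Its use to remove the boundary terms is the only step that we have not seen elsewhere.

### 2.2 Universality for Functions Defined on a Box

In applications, the signs of the derivatives may be known only on a bounded range of inputs. This case reduces to the previous one by composition, another standard device for absolutely monotonic functions. The reduction is not needed for Theorem 2.

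**Corollary 3** *Let $f$ be continuous on a box $B=\prod_j[\alpha_j,\beta_j]$ with $\alpha_j<\beta_j$. Suppose that, in the interior of $B$, it is of class $\mathcal C^{n+c}$ and satisfies Equation (3). Then $f$ is a uniform limit on $B$ of members of ${}_{c,n}\hat{\mathcal N}_{++}$.*

**Proof** Increasing affine changes of each coordinate preserve Equations (2) and (3), so take $B=[0,1]^n$. For $t>0$, the function $\phi_t(s)=\zeta(ts)/\zeta(t+1)$ maps $(-\infty,1+1/t)$ into $(0,1)$, and $\phi_t',\phi_t''>0$. By the chain rule,

$$F_t(x)=f(\phi_t(x_1),\dots,\phi_t(x_n))$$

is of class $\mathcal C^{n+c}$ and satisfies Equation (3) on a neighborhood of $(-\infty,1]^n$. The proof in Appendix A, with $D=B$ and $r=1$, uses nothing more, so $F_t$ is a uniform limit of networks on $B$. As $t\to\infty$, we have $\phi_t(s)\to s$ uniformly on $[0,1]$. Since $f$ is uniformly continuous, $F_t\to f$ uniformly on $B$. $\square$

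## 3. Conclusions

We have derived the universality theorem of Dugas et al. (2009) from the product rule, Taylor's formula and a Riemann sum. The argument needs no recursive definition of the weights, no finite differences and no separate treatment of the boundary. It also explains the list of hypotheses: the derivatives in Equation (3) are exactly those that appear when $\partial^k$ is applied to a product.

## Appendix A. Proof of the Universality Theorem

Fix $f$ as in Theorem 2, a compact set $D\subset[-r,r]^n$ with $r>0$, and $\varepsilon>0$. Let $s_+=\max(s,0)$, and let $\theta$ be the indicator function of $[0,\infty)$. For $t\ge1$, define a hidden unit and its limiting form:

$$K_t(y)=\prod_{j\le c}\frac{\zeta(ty_j)}{t}\prod_{j>c}h(ty_j),\qquad K(y)=\prod_{j\le c}(y_j)_+\prod_{j>c}\theta(y_j).$$

### A.1 Outline of the Proof

Section A.2 replaces $f$ by a nearby function $g$ that is a non-negative mixture of translates of $K$. Section A.3 illustrates this step for two arguments and may be skipped. Section A.4 replaces $K$ by $K_t$, and then the mixture by a finite sum. Each of the three replacements costs at most $\varepsilon/3$ on $D$.

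### A.2 Approximation by a Mixture of Limiting Units

For $R\ge r$, set

$$\boxed{\,g=pf,\qquad p(x)=\prod_{j=1}^n\Bigl(1+\frac{x_j}{R}\Bigr)^{k_j}.\,}$$

On $D$, the function $f$ is bounded and $p\to1$ uniformly as $R\to\infty$. Fix $R$ such that $|f-g|\le\varepsilon/3$ on $D$, and let $T=[-R,r]^n$.

The polynomial $p$ and all its derivatives are non-negative on $T$. By the product rule and Equation (3), the continuous function $\rho=\partial^kg$ therefore satisfies

$$\rho=\sum_{0\le m\le k}\binom km\,\partial^{k-m}p\;\partial^mf\;\ge\;0\qquad\text{on }T, \tag{4}$$

where $\binom km=\prod_j\binom{k_j}{m_j}$.

For a function $\varphi$ on $[-R,r]$, of class $\mathcal C^1$ or $\mathcal C^2$ respectively, Taylor's formula gives

$$\begin{aligned}
\varphi(s)&=\int_{-R}^r\varphi'(u)\,\theta(s-u)\,du &&\text{if }\varphi(-R)=0,\\
\varphi(s)&=\int_{-R}^r\varphi''(u)\,(s-u)_+\,du &&\text{if }\varphi(-R)=\varphi'(-R)=0.
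\end{aligned}$$

Starting from $g$, apply the second formula successively in $x_1,\dots,x_c$, and then the first in $x_{c+1},\dots,x_n$. At step $j$, the function being expanded is $\partial_1^{k_1}\cdots\partial_{j-1}^{k_{j-1}}g$. It still carries the factor $(1+x_j/R)^{k_j}$, so the required conditions at $x_j=-R$ hold. The result is

$$g(x)=\int_T\rho(u)\,K(x-u)\,du,\qquad x\in T. \tag{5}$$

### A.3 Illustration with Two Arguments

Take $n=2$ and $c=1$, so that $g=R^{-3}(R+x_1)^2(R+x_2)f$. Equation (4) reads

$$\begin{aligned}
R^3\rho={}&2f+4(R+x_1)f_1+(R+x_1)^2f_{11}\\
&+(R+x_2)\bigl[\,2f_2+4(R+x_1)f_{12}+(R+x_1)^2f_{112}\,\bigr].
\end{aligned}$$

Each of the six quantities in Equation (1) appears once, with a coefficient that is non-negative on $T$. In the Taylor expansion of $f$ itself, they would give two corner terms, three edge integrals and one double integral. Here they form a single density.

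### A.4 Approximation by a Finite Network

We have $0\le\zeta(ts)/t-s_+\le(\ln2)/t$ and $0<h<1$, and $h(ts)\to\theta(s)$ as $t\to\infty$ for every $s\ne0$. Hence $K_t\to K$ boundedly and almost everywhere on the cube $[-2R,2R]^n$, which contains $x-u$ for all $x,u\in T$. By Equation (5) and bounded convergence,

$$\sup_{x\in D}\Bigl|g(x)-\int_T\rho(u)K_t(x-u)\,du\Bigr|\;\le\;\max_T\rho\cdot\int_{[-2R,2R]^n}|K(y)-K_t(y)|\,dy\;\longrightarrow\;0.$$

Fix $t$ such that the left-hand side is at most $\varepsilon/3$.

The integrand $\rho(u)K_t(x-u)$ is uniformly continuous on $D\times T$, so its Riemann sums in $u$ converge uniformly in $x\in D$. Choose one, $\sum_{i=1}^Ha_iK_t(x-u_i)$, that is within $\varepsilon/6$ of the integral on $D$. Each $a_i$ is $\rho(u_i)$ times the volume of a cell, so $a_i\ge0$ by Equation (4). To make all weights strictly positive, set

$$\hat f(x)=\eta+\sum_{i=1}^H(a_i+\eta)\,K_t(x-u_i),$$

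with $\eta>0$ so small that the sum changes by at most $\varepsilon/6$ on $D$. Then $|f-\hat f|\le\varepsilon$ on $D$, and $\hat f$ has the form of Equation (2) with

$$e^{w_0}=\eta,\qquad e^{w_i}=(a_i+\eta)\,t^{-c},\qquad e^{v_{ij}}=t,\qquad b_{ij}=-t\,u_{ij},$$

where $u_{ij}$ is the $j$th coordinate of $u_i$. This proves Theorem 2. $\square$
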